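# Short Proofs for the Complexity of Bus Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Multi Bus Stop Problem, a bus route with $k$ stops is planned for agents who travel between given vertices of a network. Deltl, Komusiewicz, Rostalsky, Schröder, and Staus classified its complexity by objective function, network structure, and agent model, leaving four cases on paths open. We give a short, self-contained proof of all the cases they settled. Their most involved result is that minimizing travel time is W[1]-hard for $k$ on stars with unit agent weights. We obtain it from one counting argument, with all walking weights equal to 2 and all bus weights equal to 1. The simpler arguments also improve their running times on trees and paths. For the time objective without direct walking, they strengthen NP-hardness on unweighted trees to W[1]-hardness.

## 1 Introduction

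Suppose that a transit operator can afford one new bus line with $k$ stops. The operator knows where each passenger, or *agent*, starts and ends a trip, and how costly each road is for that agent on foot. The stops and their order should keep either the total energy or the total travel time low. This leads to the following problem.

> **Multi Bus Stop Problem (MBSP)**
>
> **Input:** A network $G=(V,E)$, agents $A$ with walking weights $w_a\colon E\to\mathbb R_{\ge0}$ for $a\in A$, bus weights $w_b\colon E\to\mathbb R_{\ge0}$, and an integer $k\ge1$.
>
> **Task:** Find a route with $k$ stops that has minimum objective value.

The problem goes back to Reza et al. [9] and to Proissl and Koch [8]. We study the version of Deltl et al. [4], in which the agents pick their stops once the route is known. There are four objectives. Under $f_{\rm energy}$ and $f_{\rm time}$ every agent has to visit a stop, whereas $g_{\rm energy}$ and $g_{\rm time}$ also permit walking the whole way.

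The main result of Deltl et al. is a complexity classification [4, Figure 1], made up of ten theorems and one proposition. We know of no other proof of it. Our aim is a simpler proof of the entire classification.

### 1.1 Our Results

The classification distinguishes four agent models, each a special case of the one before.

- **Arbitrary:** the weights are unrestricted.
- **Consistent:** $w_a$ does not depend on $a$.
- **Unit:** $w_a(e)$ is one positive constant for all $a$ and $e$.
- **Unweighted:** every walking weight and every bus weight equals 1.

Table 1 lists what we prove. Every settled entry of [4, Figure 1] follows by the inclusions between network classes and between agent models.

| Objective | Network | Model | Result | Here | In [4] |
|---|---|---|---|---|---|
| $f_{\rm energy},g_{\rm energy},f_{\rm time}$ | general | unweighted | W[2]-hard | Thm 2 | Thm 1 |
| $g_{\rm time}$ | general | unweighted | trivial | Prop 3 | Prop 2 |
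| $f_{\rm energy}$ | trees | consistent | $O(n^2k^2+\lvert A\rvert)$ | Thm 4 | Thm 3: $O(n^4k^2+\lvert A\rvert)$ |
| $f_{\rm energy},f_{\rm time}$ | stars | arbitrary | W[2]-hard | Thm 5 | Thm 4 |
| $g_{\rm energy}$ | stars | unweighted | W[1]-hard | Thm 6 | Thm 5 |
| $f_{\rm energy},g_{\rm energy}$ | paths | arbitrary | $O(n^2(k+\lvert A\rvert))$ | Thm 7 | Thm 6: $O(n^3k\lvert A\rvert)$ |
| $f_{\rm time},g_{\rm time}$ | stars | unit | W[1]-hard | Thm 8 | Thm 7 |
| $f_{\rm time}$ | stars | unweighted | polynomial | Thm 9 | Thm 13 |
| $f_{\rm time}$ | trees | unweighted | W[1]-hard | Thm 10 | Thm 14: NP-hard |
| $f_{\rm time},g_{\rm time}$ | paths | arbitrary | W[1]-hard | Thm 11 | Thm 15 |
| $f_{\rm time}$ | paths | unweighted | $O(n^2(k+\lvert A\rvert))$ | Thm 12 | Thm 16: polynomial |

*Table 1: The classification, with $n=|V|$. The parameter is $k$, and all hard cases are also NP-hard.*

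The largest simplification is Theorem 8, which can be read directly after Section 2. The original proof forces the route to alternate between leaves that encode an independent set and auxiliary leaves. This takes three agent families whose multiplicities differ by orders of magnitude, and five lemmas. We do not enforce any alternation. We only show that two selected vertices can be adjacent in the input graph only if the bus visits them consecutively. Taking every second one then gives an independent set.

The remaining proofs become simpler in three main ways.

- All W[2]-hardness results follow from one observation on dominating sets, with no exchange arguments.
- The algorithm for trees remembers one stop instead of two and works on the unmodified tree.
- All three algorithms for paths come from a single identity, so no formulas for the individual agent types are needed.

### 1.2 Further Related Work

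We use no result of [4], but we keep several of its ideas. Theorem 8 retains the routes made of $k$ triples (leaf, center, leaf) and the use of extra agents to equalize the demand at the leaves. The count of bus traversals in Theorem 4, the construction in Theorem 6, the algorithm in Theorem 9, and the network in Theorem 11 are also taken from there. For Theorems 6 and 9 we contribute only a shorter analysis.

Other ingredients come from location theory. The reduction from Dominating Set to $k$-Median is due to Kariv and Hakimi [6]. Indexing a table by the facility that serves the root of a subtree is standard for $k$-Median on trees; see [6, 10]. Bullinger et al. [2, Lemma 3.1] observed, for a related model of bus stops on a line, that the gain from a new rightmost stop depends only on that stop and its predecessor. Theorem 7 proves this property for our objectives and uses the same kind of recurrence. In the unweighted case, $f_{\rm time}$ measures detours from planned trips, a type of objective studied by Berman et al. [1].

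Padding degrees so that independence becomes a covering condition is a known technique for Partial Vertex Cover [5]. Theorem 8 in effect searches for an induced union of paths. This is one of the hereditary subgraph problems shown to be hard by Khot and Raman [7], but we only need the standard trick of doubling each vertex.

## 2 Preliminaries

**Graphs and Distances.** Networks are undirected and connected. We write $d_a$ and $d_b$ for the distances under $w_a$ and $w_b$, and $d$ for the walking distance when all agents share it. Distances involving vertex sets are minima over their elements. Arithmetic operations take constant time.

**Agents and Bus Routes.** An agent $a$ has *endpoints* $s_a$ and $t_a$, and several agents may be identical. If $s_a=t_a=v$, we call $a$ a *round-trip agent at $v$*. A route is a sequence $B=(B[1],\dots,B[k])$ of vertices, which need be neither distinct nor adjacent. The bus takes a shortest path from each stop to the next and can be used in both directions. Thus, for $i\le j$, a ride costs
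$$\pi_B(i,j)=\pi_B(j,i)=\sum_{h=i}^{j-1}d_b(B[h],B[h+1]).$$

**Objective Functions.** For a route $B$ with stop set $S$, let
$$f_{\rm energy}(B)=\pi_B(1,k)+\sum_{a\in A}\bigl(d_a(s_a,S)+d_a(t_a,S)\bigr),$$
$$f_{\rm time}(B)=\sum_{a\in A}\min_{i,j}\bigl(d_a(s_a,B[i])+\pi_B(i,j)+d_a(B[j],t_a)\bigr).$$
The choice $i=j$ is allowed. In $g_{\rm energy}$ and $g_{\rm time}$, the summand of $a$ is replaced by $d_a(s_a,t_a)$ whenever this is smaller. The *saving* of $a$ is $d_a(s_a,t_a)$ minus its summand.

In the unweighted case we have $\pi_B(i,j)\ge d(B[i],B[j])$, so choosing $i=j$ is optimal and
$$f_{\rm time}(B)=\sum_{a\in A}\min_{x\in S}\bigl(d(s_a,x)+d(x,t_a)\bigr).\tag{1}$$
On an unweighted tree, let $P_a$ be the path from $s_a$ to $t_a$. The summand in (1) equals $d(s_a,t_a)+2d(P_a,S)$. Minimizing $f_{\rm time}$ therefore means minimizing the *detour*
$$\Delta(S)=\sum_{a\in A}d(P_a,S)$$
over the nonempty sets $S$ of at most $k$ vertices.

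**Parameterized Complexity.** In each reduction, the source instance has a simple graph $H$ with $n$ vertices and $m$ edges, and a solution size $k$ with $1\le k\le n$. We use only the following textbook facts [3]. Independent Set, Clique, and Dominating Set are NP-hard. For the parameter $k$, the first two are W[1]-hard and the third is W[2]-hard.

Partial Vertex Cover asks whether some $k$ vertices of $H$ together meet at least $q$ edges. It is NP-hard and W[1]-hard for $k$ [5]. To see this, take an instance of Independent Set and attach pendant vertices until every original vertex has degree $n+1$. Then $k$ vertices meet $k(n+1)$ edges exactly when they are pairwise nonadjacent original vertices.

All our reductions take polynomial time and use at most $3k$ stops. Each hardness result thus refers to the number of stops as parameter and includes NP-hardness.

## 3 Hardness on General Graphs

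The following observation underlies all W[2]-hardness results.

**Lemma 1.** *Let $U\supseteq V(H)$, and let $\delta\colon V(H)\times U\to\mathbb R$ satisfy $\delta(v,v)=0$ and $\delta(v,x)\ge1$ for $x\ne v$. Suppose that for $x\in V(H)$ we have $\delta(v,x)=1$ exactly when $\{v,x\}\in E(H)$. Then a nonempty set $S\subseteq U$ with $|S|\le k$ satisfies*
$$\sum_{v\in V(H)}\min_{x\in S}\delta(v,x)\le n-k$$
*if and only if it is a dominating set of $H$ of size $k$.*

*Proof.* Vertices in $S$ contribute 0. There are at least $n-k$ other vertices, and each contributes at least 1. So the bound holds exactly when $S$ consists of $k$ vertices of $H$ and every other vertex contributes 1, that is, has a neighbor in $S$. ∎

**Theorem 2.** *On unweighted graphs, minimizing any of $f_{\rm energy}$, $g_{\rm energy}$, and $f_{\rm time}$ is W[2]-hard.*

*Proof.* Let $(H,k)$ be an instance of Dominating Set. Obtain $G$ from $H$ by adding a vertex $t$ and joining it to each $v\in V(H)$ by a new path of length two. Lemma 1 applies to both $\delta=d$ and $\delta=\min\{2,d\}$.

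For $f_{\rm time}$, put a round-trip agent at each $v\in V(H)$ and allow $k$ stops. By (1), a route with stop set $S$ costs $2\sum_v d(v,S)$. Hence cost at most $2(n-k)$ is achievable exactly for yes-instances.

For the energy objectives, send $M=4k+1$ agents from each $v\in V(H)$ to $t$ and allow $k+1$ stops. The bus costs at most $4k$, since $G$ has diameter at most 4, and the agents together pay a multiple of $M$. So a route costs at most $M(n-k)+4k$ if and only if the agents pay at most $M(n-k)$. This requires a stop at $t$, since otherwise every agent pays at least 1. Let $S$ be the set formed by the other $k$ entries of the route. Under both objectives, an agent starting at $v$ pays $\min\{2,d(v,S)\}$. By Lemma 1, the bound is achievable exactly for yes-instances. ∎

As noted in [4], the fourth objective is trivial here, because no summand in (1) is smaller than $d(s_a,t_a)$.

**Proposition 3.** *On unweighted graphs, every route minimizes $g_{\rm time}$.*

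## 4 The Energy Objectives on Trees

We begin with the algorithm for consistent weights. It labels each vertex by the stop that serves it, and checks the labels one edge at a time.

**Theorem 4.** *On trees with consistent agent weights, $f_{\rm energy}$ can be minimized in $O(n^2k^2+|A|)$ time.*

*Proof.* Let $\lambda(v)$ be the number of agent endpoints at $v$, counting round-trip agents twice. A *plan* gives each vertex $v$ a label $\sigma(v)\in V$ and a pair $z_v=(j_v,p_v)$ of nonnegative integers, which count the stops and the ends of the route at $v$. We require $\sum_v z_v=(k,2)$ and:

(i) if $j_v=0$, then $p_v=0$ and $\sigma(v)\ne v$;

(ii) if $u$ follows $v$ on the path from $v$ to $\sigma(v)$, then $\sigma(u)=\sigma(v)$.

Root the tree. For an edge $e$, let $z_e$ be the sum of the pairs in the subtree below $e$. Define the cost of a plan as
$$\sum_{v}\lambda(v)\,d(v,\sigma(v))+\sum_e\mu(z_e)\,w_b(e),\qquad
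\mu(j,p)=\begin{cases}0&\text{if }j\in\{0,k\},\\1&\text{if }0<j<k\text{ and }p=1,\\2&\text{otherwise.}\end{cases}$$

*Claim:* The minimum cost of a plan equals the minimum of $f_{\rm energy}$.

$(\le)$ Given a route $B$, let $j_v$ count the occurrences of $v$ in $B$, and let $p_v$ count those in the pair $(B[1],B[k])$. The bus crosses each edge that has stops on both sides, and it does so at least twice if both ends of the route are on one side. Hence it crosses $e$ at least $\mu(z_e)$ times.

Let $\sigma(v)$ be the stop nearest to $v$, with ties broken by a fixed order. Then (i) holds. So does (ii), because a step toward $\sigma(v)$ reduces the distance to $\sigma(v)$ at least as much as the distance to any other stop. This plan costs at most $f_{\rm energy}(B)$.

$(\ge)$ Given a plan, let $S=\{v: j_v\ge1\}$. Applying (ii) along the path from $v$ to $\sigma(v)$ gives $\sigma(\sigma(v))=\sigma(v)$, so $\sigma(v)\in S$ by (i). The edges with $\mu(z_e)>0$ form the smallest subtree containing $S$, and those with $\mu(z_e)=1$ form the path between the two ends. Follow this path and explore each branch of the subtree depth-first. This walk visits all of $S$ and uses each edge $e$ exactly $\mu(z_e)$ times. Listing each vertex $v$ exactly $j_v$ times at its first visit gives a route that costs no more than the plan. This proves the claim.

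To find a cheapest plan, order the children of every vertex. A *piece* consists of a vertex $v$, its top, and the full subtrees of its first $i\ge0$ children. For a piece $X$, a vertex $x\in V$, and $z\in\{0,\dots,k\}\times\{0,1,2\}$, consider the assignments of labels and pairs to $X$ in which the top has label $x$, the pairs sum to $z$, (i) holds, and (ii) holds on the edges of $X$. Let $D_X[x,z]$ be the least cost of the vertices and edges of $X$ under such an assignment.

If $X=\{v\}$, the entry is $\lambda(v)d(v,x)$ if (i) holds, and $\infty$ otherwise. Any larger piece $X$ is a smaller piece $X'$ with the same top $v$, joined by an edge $e=\{v,u\}$ to the subtree $Y$ of a child $u$. On $e$, condition (ii) says that the two labels agree unless $\sigma(v)\notin Y$ and $\sigma(u)\in Y$. Hence
$$D_X[x,z]=\min_{z'+z''=z}\Bigl(D_{X'}[x,z']+\mu(z'')\,w_b(e)+\min_{y\in C}D_Y[y,z'']\Bigr),$$
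where $C=\{x\}$ if $x\in Y$, and $C=Y\cup\{x\}$ otherwise. The optimum is $\min_x D_V[x,(k,2)]$, and backtracking recovers a plan and thus a route.

There are $2n-1$ pieces with $O(nk)$ entries each. After storing $\min_{y\in Y}D_Y[y,z'']$ for each $Y$ and $z''$, an entry takes $O(k)$ time. Computing $d$ and $\lambda$ takes $O(n^2+|A|)$ time. ∎

With arbitrary weights, each agent can store a neighborhood of $H$ in its own weight function. Lemma 1 then applies even to stars.

**Theorem 5.** *On stars with arbitrary agent weights, minimizing $f_{\rm energy}$ or $f_{\rm time}$ is W[2]-hard.*

*Proof.* Given an instance $(H,k)$ of Dominating Set, take a star with center $c$ and leaf set $V(H)$. Set all bus weights to 0 and allow $k$ stops. At each leaf $v$, put a round-trip agent $a_v$ with weight 0 on the edges $\{c,u\}$ for $\{u,v\}\in E(H)$, and weight 1 elsewhere.

The distance $\delta(v,x)=d_{a_v}(v,x)$ is 0 for $x=v$, is 1 if $x$ is $c$ or a neighbor of $v$ in $H$, and is 2 otherwise. For a stop set $S$, both objectives equal $2\sum_v\min_{x\in S}\delta(v,x)$. By Lemma 1, cost at most $2(n-k)$ is achievable exactly for yes-instances. ∎

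If direct walking is allowed, stars are hard even without weights.

**Theorem 6.** *On unweighted stars, minimizing $g_{\rm energy}$ is W[1]-hard.*

*Proof.* Given an instance $(H,k)$ of Clique, take a star with two leaves $v$ and $v'$ for each $v\in V(H)$. Send $M=2m+4k$ *vertex agents* from each $v$ to $v'$, and one *edge agent* from $u$ to $v$ for each $\{u,v\}\in E(H)$. Allow $2k$ stops, and let $W$ be the total cost of walking directly.

An agent saves at most 1 for each of its endpoints that is a stop. If the center is not a stop, it saves 2 when both endpoints are stops and nothing otherwise. So the vertex agents save a multiple of $M$ that is at most $2kM$. Equality requires $2k$ distinct leaves as stops, and it therefore holds exactly when the stop set is $\{v,v': v\in X\}$ for a set $X$ of $k$ vertices. On such a route the bus costs $4k-2$, and the total is
$$W-2kM+4k-2-2|E(H[X])|.$$
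Every other route costs at least $W-(2k-1)M-2m=W-2kM+4k$. Thus cost at most $W-2kM+4k-2-2\binom k2$ is achievable exactly when $H$ has a clique of size $k$. ∎

On paths, the objective is determined by its values on routes with one or two stops.

**Theorem 7.** *On paths with arbitrary weights, $f_{\rm energy}$ and $g_{\rm energy}$ can be minimized in $O(n^2(k+|A|))$ time.*

*Proof.* Order the vertices from left to right. The agents' costs depend only on the stop set $S$, and visiting $S$ in sorted order is cheapest for the bus. So we may view the objective as a function $F(S)$ of a nonempty set with $|S|\le k$.

*Claim:* If $x=\max S$ and $y\ge x$, then
$$F(S\cup\{y\})-F(S)=F(\{x,y\})-F(\{x\}).\tag{2}$$

It suffices to check (2) for each summand of $F$. For the bus cost, both sides equal $d_b(x,y)$. Next consider a term $d_a(I,S)$, where $I$ is a subpath, possibly a single vertex. If $I$ has a vertex at or to the left of $x$, then $y$ is no closer to $I$ than $x$ is, and both sides vanish. Otherwise no vertex of $S$ is closer to $I$ than $x$ is, so $S$ may be replaced by $\{x\}$. This settles $f_{\rm energy}$.

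For $g_{\rm energy}$, the same two arguments apply to an agent whose endpoints are on one side of $x$. For any other agent, $x$ lies on its direct path and belongs to all four sets in (2). Direct walking then gives no advantage, and the agent pays the same as under $f_{\rm energy}$. This proves the claim.

Let $D[i,y]$ be the least value of $F$ on sets of at most $i$ vertices with maximum $y$. Then $D[1,y]=F(\{y\})$, and (2) gives
$$D[i+1,y]=\min_{x\le y}\bigl(D[i,x]+F(\{x,y\})-F(\{x\})\bigr).$$
The optimum is $\min_y D[k,y]$. With prefix sums of the weights, all values $F(\{x,y\})$ take $O(n^2(1+|A|))$ time. Filling the table takes $O(n^2k)$ time. ∎

## 5 The Time Objectives on Trees

We now come to the central reduction. An agent who travels between two leaves of a star profits from the bus on both edges only if no other leaf is visited in between. A route on which all agents profit fully from all stops must therefore select a subgraph of a path.

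**Theorem 8.** *On stars with unit agent weights, minimizing $f_{\rm time}$ or $g_{\rm time}$ is W[1]-hard. This holds even if all walking weights are 2 and all bus weights are 1.*

*Proof.* Let $(H,k)$ be an instance of Independent Set. Form a graph $H'$ with two adjacent copies $v'$ and $v''$ of each vertex $v$ of $H$. Copies of different vertices are adjacent exactly when their originals are.

The network is a star with center $c$ and leaf set $V(H')$, with the stated weights. For each edge $\{x,y\}$ of $H'$, one agent travels from $x$ to $y$. Add agents from the leaves to $c$ until each leaf is an endpoint of exactly $M=6n$ agents. Allow $3k$ stops, and let $W$ be the total cost of walking directly.

*Claim:* For either objective, $H$ has an independent set of size $k$ if and only if some route costs at most $W-2kM$.

As $g_{\rm time}\le f_{\rm time}$, it suffices to prove $(\Rightarrow)$ for $f_{\rm time}$ and $(\Leftarrow)$ for $g_{\rm time}$.

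$(\Rightarrow)$ For an independent set $\{v_1,\dots,v_k\}$, take the route
$$(v_1',c,v_1'',\;v_2',c,v_2'',\;\dots,\;v_k',c,v_k'').$$
An agent with two visited leaves as endpoints travels between some $v_i'$ and $v_i''$. It rides both edges and saves 2. An agent with one such endpoint rides between that leaf and $c$ and saves 1. All others board and leave at $c$ and save 0. The total saving is $2kM$.

$(\Leftarrow)$ Let $B$ be a route with total saving at least $2kM$. Let $B^\circ$ be the sequence obtained from $B$ by deleting every $c$. Let $X$ be the set of leaves that occur in $B$ immediately before or after some $c$.

The direct path of an agent has $\ell\le2$ edges and costs $2\ell$ on foot. Any other walk between its endpoints has at least $\ell+2\ge2\ell$ edges, and so is no cheaper even by bus. We may thus assume that every agent follows its direct path, saving 1 for each edge it rides. This leaves two kinds of rides.

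- A *short* ride connects a leaf $x$ and $c$. It passes no other leaf, so $x\in X$.
- A *long* ride connects two leaves $x$ and $y$. It passes no third leaf, so $x$ and $y$ are consecutive somewhere in $B^\circ$.

There are at most $|X|M$ short rides. There are fewer than $3k$ long rides, since each pair of leaves has at most one agent. Hence
$$2kM<|X|M+6k\le(|X|+1)M,$$
and so $|X|\ge2k$. Each occurrence of $c$ accounts for at most two members of $X$, so $c$ occurs at least $k$ times. Since $B$ has only $3k$ entries, $|X|=2k$ and $B^\circ$ is a permutation of $X$.

An edge $\{x,c\}$ can now be ridden only if $x\in X$, and only by the $M$ agents with endpoint $x$. To reach a saving of $2kM$, all of them must ride it, for every $x\in X$. In particular, the agent of each edge of $H'[X]$ takes a long ride, so this edge joins consecutive entries of $B^\circ$. The $k$ entries in the odd positions of $B^\circ$ are therefore independent in $H'$. They are copies of $k$ distinct, pairwise nonadjacent vertices of $H$. ∎

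Next we treat $f_{\rm time}$ on unweighted stars and trees, where it is enough to consider the detour $\Delta$.

**Theorem 9.** *On unweighted stars, $f_{\rm time}$ can be minimized in polynomial time.*

*Proof.* Let $c$ be the center. Sort the leaves $v_1,\dots,v_r$ so that their numbers of round-trip agents satisfy $n_1\ge\dots\ge n_r$. If $k>r$, make every vertex a stop. Otherwise, we show that one of
$$S_1=\{c,v_1,\dots,v_{k-1}\}\quad\text{and}\quad S_2=\{v_1,\dots,v_k\}$$
is optimal.

Put $R=\sum_{i>k}n_i$. All agents except the round-trip agents at leaves have $c$ on their path, so $\Delta(S_1)=n_k+R$. Consider any stop set $S\ne S_2$, and let $u=\sum_{v_i\notin S}n_i$. If $c\in S$, then $\Delta(S)=u\ge n_k+R$. If $c\notin S$, then $\Delta(S)\ge2u$. Here $u\ge R$ because $|S|\le k$, and $u\ge n_k$ because $S$ misses a vertex of $S_2$. In both cases $\Delta(S)\ge\Delta(S_1)$. ∎

On a subdivided star, we can make a stop at the center too wasteful. The problem then turns into a covering problem.

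**Theorem 10.** *On unweighted trees, minimizing $f_{\rm time}$ is NP-hard and W[1]-hard.*

*Proof.* Let $(H,k,q)$ be an instance of Partial Vertex Cover with $0\le q\le m$. Put $L=n+m$ and $\tau=(n-k)(L+1)+m-q$. Join a center $c$ to each $v\in V(H)$ by a path of length $L$, and call this path without $c$ the *leg* of $v$. Attach one more leaf $y$ to $c$. Put $\tau+1$ round-trip agents at $y$ and one at each $v\in V(H)$. For each edge $\{u,v\}$ of $H$, one agent travels from $u$ to $v$. Allow $k+1$ stops.

*Claim:* Some $k$ vertices meet at least $q$ edges of $H$ if and only if some stop set $S$ has $\Delta(S)\le\tau$.

$(\Rightarrow)$ Use these $k$ vertices and $y$ as stops. The $n-k$ round-trip agents that are not at a stop contribute at most $L+1$ each. The agents of the at most $m-q$ uncovered edges contribute 1 each. All others contribute 0.

$(\Leftarrow)$ The agents at $y$ force $y\in S$. So the set $X$ of vertices whose leg contains a stop has size at most $k$. The round-trip agent at each $v\notin X$ contributes at least $L$. Since $(n-k+1)L>\tau$, we get $|X|=k$, and hence $c\notin S$. These $n-k$ agents thus contribute at least $L+1$ each. Every edge disjoint from $X$ adds at least 1, so there are at most $m-q$ such edges. ∎

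The same source problem gives hardness on paths with arbitrary weights.

**Theorem 11.** *On paths with arbitrary agent weights, minimizing $f_{\rm time}$ or $g_{\rm time}$ is W[1]-hard.*

*Proof.* Let $(H,k,q)$ be an instance of Partial Vertex Cover. Take disjoint edges $e_v$ of bus weight 0, one for each $v\in V(H)$, and link them into a path by $n-1$ edges of bus weight 2. For each $\{u,v\}\in E(H)$, one agent travels from the first vertex of the path to the last. It has weight 1 on $e_u$ and $e_v$ and weight 0 elsewhere. Allow $2k$ stops. Every stop lies on every agent's direct path, so $f_{\rm time}=g_{\rm time}$.

*Claim:* Some $k$ vertices meet at least $q$ edges of $H$ if and only if some route costs at most $2m-q$.

$(\Rightarrow)$ Stop at both ends of $e_v$ for each chosen vertex $v$, from left to right. Walking costs each agent 2, and the agent of a covered edge saves 1 by riding one of its two costly edges.

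$(\Leftarrow)$ Let $X$ be the set of vertices $v$ for which both ends of $e_v$ are stops, so $|X|\le k$. An agent who pays less than 2 rides no edge of bus weight 2. Its ride therefore stays on a single edge $e_x$, with $x\in X$. Thus the agent of $\{u,v\}$ saves at most 1, and it saves nothing unless $u\in X$ or $v\in X$. Hence $X$ meets at least $q$ edges, and so does any superset of size $k$. ∎

The last case needs no new argument.

**Theorem 12.** *On unweighted paths, $f_{\rm time}$ can be minimized in $O(n^2(k+|A|))$ time.*

*Proof.* The detour $\Delta$ is a sum of terms $d(I,S)$ for subpaths $I$, and we verified (2) for such terms. The recurrence of Theorem 7 therefore applies with $F=\Delta$. ∎

## 6 Conclusion

The classification of Deltl et al. follows from short counting arguments and two standard recurrences. Their four open cases, namely the two time objectives on paths with consistent or unit agent weights, are not addressed here. Moreover, the reductions in Theorems 8 and 10 rely on a vertex of large degree. It would be interesting to know whether these two results extend to trees of bounded degree.
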